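# Influence Functions for the Napkin Graph via Linear Submodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Napkin graph identifies a counterfactual mean by a ratio of g-formulas that does not vary with the level of a trapdoor variable. Guo, Liu, Benkeser and Nabi described the orthocomplement of the tangent space, and all influence functions, in the model defined by this invariance. We give an elementary proof of their theorem. Every bounded mean-zero function is a sum of three scores, each belonging to a straight line of densities that lies exactly in the model. Testing an influence function against these lines determines it and gives a formula for its weighting function. The argument treats discrete and continuous variables alike. It needs no exponential tilting, implicit function theorem or approximation of scores.

## 1 Introduction

Hidden-variable DAGs can restrict the observed distribution in ways that no conditional independence expresses (Verma and Pearl, 1990). A small example is the *Napkin graph* (Pearl and Mackenzie, 2018). It consists of the chain $W\to Z\to X\to Y$, a hidden common cause of $W$ and $X$, and another of $W$ and $Y$. Each level $z$ of $Z$ yields a formula for $\mathbb E(Y^{x_0})$. The requirement that these formulas agree is the *mean-scale Verma constraint*.

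The main theorem of Guo et al. (2025, Theorem 7) concerns the model defined by this constraint. It says that the influence functions are the weighted integrals of the fixed-$z$ influence functions with total weight one. Those with total weight zero form the orthocomplement of the tangent space. The difficult half is that there are no others.

Guo et al. differentiate a family of centered moment restrictions and argue that the resulting directions exhaust the orthocomplement. To support this, they perturb all four factors of the likelihood. They restore the constraint by an exponential tilt of the outcome law, obtained from the implicit function theorem. This route requires exponential moments. To complete it, one must also show that the scores span a large enough space and that the proposed orthocomplement is closed.

Related results cover no-direct-effect models (Liu et al., 2021), ordinary Markov models (Phung and Shpitser, 2026) and finite-state nested Markov models (Wei, 2026). The closest subsequent work is Nabi et al. (2026, Theorem 1). It treats a different model, given by a full post-fixing independence, and describes the orthocomplement as a closed linear span. Those authors single out the construction of submodels as a main obstacle, and note that it often calls for nonlinear paths.

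Our proof rests on two observations. *First,* once $p(z\mid w)$ and the value of the target are held fixed, the constraint is linear in the density. Straight lines therefore suffice. *Second,* one bounded function $u$, rescaled at each $z$, repairs every violation of this linear constraint. The weighting function of an influence function $\varphi$ can then be read off as $p(z)\,\mathbb E(\varphi u\mid Z=z)$, so no spanning or closure argument is needed.

Several ingredients are borrowed. Restoring the constraint through the outcome law, by an amount depending on $z$, is the idea of Guo et al. The operator $\Pi$ below is the usual augmentation of inverse probability weighting (Robins et al., 1994), and it also appears in Nabi et al. (2026, equation 12). Bounded linear perturbations, corrected to preserve a moment condition, are a standard device (see Bickel et al., 1993; van der Vaart, 1998, Chapter 25). Our contribution is the exact decomposition into three lines and the resulting formula for the weight. The proofs invoke no result from these works.

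Section 2 sets up the model. Section 3 states the results and examines their regularity conditions, and Section 4 is a short discussion. The Appendix contains the proofs.

## 2 Target parameter and model

Let $O=(W,Z,X,Y)$ have density $p$ with respect to a product of $\sigma$-finite measures. Integrals over discrete variables are sums, and statements about $z$ hold almost everywhere. Fix $x_0$, put $A=\mathbb I(X=x_0)$, and write

$$f(z\mid w)=p(z\mid w),\qquad \pi(z,w)=p(x_0\mid z,w),\qquad \mu(z,w)=\mathbb E(Y\mid x_0,z,w).$$

We assume positivity: $f>0$ and $\pi>0$. Neither needs to be bounded away from zero.

Intervening on $Z$ gives the kernel $q(y,x,w\mid z)=p(o)/f(z\mid w)$. Let $\kappa(z)=\int\pi(z,w)p(w)\,dw$, and abbreviate $\mathbb E_q(\,\cdot\mid X=x_0,Z=z)$ by

$$\mathbb E_z[h]=\frac1{\kappa(z)}\int h(w,z,x_0,y)\,q(y,x_0,w\mid z)\,dy\,dw .$$

The ratio of g-formulas is $\psi(P;z)=\mathbb E_z[Y]$. The model $\mathcal M$ consists of the laws satisfying positivity for which $\psi(P;z)$ is finite and constant in $z$. This constant is the target $\psi(P)$. We work at a fixed $P\in\mathcal M$ and write $\psi=\psi(P)$.

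Let $\Phi_{x_0}(Q;z)$ be the fixed-$z$ nonparametric influence function, in the notation of Guo et al. For an integrable, possibly signed, weight $c$, the integral $\int\Phi_{x_0}(Q;z)c(z)\,dz$ is

$$
\begin{aligned}
\Phi_c={}&\frac{c(Z)}{\kappa(Z)f(Z\mid W)}\big\{A(Y-\mu)+(\mu-\psi)(A-\pi)\big\}\\
&+\int\frac{c(z)}{\kappa(z)}\,\pi(z,W)\{\mu(z,W)-\psi\}\,dz .
\end{aligned}\tag{1}
$$

Here $\mu$ and $\pi$ without arguments are evaluated at $(Z,W)$. For continuous $Z$, $\Phi_{x_0}(Q;z)$ contains a point mass, and (1) is the meaning of its integral.

Call a submodel $\{P_t\}\subset\mathcal M$ *regular* if $p_t=(1+ts_t)p$, where the $s_t$ are uniformly bounded and converge almost surely to a score $S$ as $t\to0$. Section 3.3 shows that admitting unbounded scores does not change the result. Write $\dot\psi$ for the derivative of $\psi(P_t)$ at zero.

The tangent space $\mathcal T$ is the closed linear span of the scores in $L_0^2(P)$. The set $\mathcal I$ of influence functions consists of the $\varphi\in L^2_0(P)$ such that $\mathbb E[\varphi S]=\dot\psi$ along every regular submodel.

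We use two regularity conditions:

- **(C1)** $\sup_z\mathbb E_z|Y|<\infty$.
- **(C2)** $\inf_z m(z)>0$, where $m(z)=\mathbb E_z|Y-\mu|$.

Condition (C1) is automatic when $P$ comes from the Napkin graph, as Guo et al. assume, because $q(y\mid x_0,z)$ then does not depend on $z$. Condition (C2) is a uniform form of the positive outcome variance used in their proof. For finite $Z$, (C1) always holds and positive variance implies (C2). For general $Z$, Section 3.3 weakens (C2) to a hypothesis that their proof also requires.

## 3 Influence functions in the mean-scale Verma model

### 3.1 Three linear submodels

For integrable $h$ and bounded $g$, define

$$\Pi h=h-\mathbb E(h\mid Z,W)+\mathbb E(h\mid W),\qquad Lg(z)=\mathbb E_z[(Y-\psi)\,\Pi g].$$

The operator $\Pi$ removes from a score the part that belongs to $f$. The function $Lg$, which is bounded by (C1), is the derivative of $\psi(P;z)$ in the direction $g$.

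**Lemma 1.** *Assume (C1) and let $c$ be integrable. Then $\Phi_c$ is integrable with mean zero, and*

$$\mathbb E[\Phi_c\,g]=\int c(z)\,Lg(z)\,dz\qquad\text{for all bounded }g. \tag{2}$$

*Along every regular submodel, $\dot\psi$ exists and*

$$\mathbb E[\Phi_c\,S]=\dot\psi\int c(z)\,dz. \tag{3}$$

The proof is in Appendix S1.1.

The correcting function is a centered and rescaled sign of the residual:

$$u=\frac{A\,\{b-\mathbb E(b\mid X,Z,W)\}}{m(Z)},\qquad b=\operatorname{sign}(Y-\mu).$$

It is bounded by (C2). Since $Y-\mu$ has mean zero given $X=x_0$, $Z$ and $W$,

$$\mathbb E(u\mid X,Z,W)=0,\qquad \mathbb E_z[(Y-\mu)u]=1. \tag{4}$$

Any bounded $g$ with mean zero now splits as

$$g=\underbrace{g-\Pi g}_{g_1}\;+\;\underbrace{\Pi g-Lg(Z)\,u}_{g_2}\;+\;Lg(Z)\,u. \tag{5}$$

**Lemma 2.** *Assume (C1) and (C2). For small $|t|$, the densities*

$$(1+tg_1)p,\qquad (1+tg_2)p,\qquad (1+tu)p$$

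*belong to $\mathcal M$. Their target values are $\psi$, $\psi$ and $\psi+t$, respectively.*

The proof is in Appendix S1.2. Note that the last term of (5) is the third score rescaled at each $z$. It is itself a score of $\mathcal M$ only when $Lg$ is constant, and the decomposition into three scores is meant up to this rescaling.

### 3.2 The orthocomplement and the class of influence functions

**Theorem 3** (Guo et al., 2025, Theorem 7). *Assume (C1) and (C2), and let $c$ range over the integrable weights for which $\Phi_c$ has finite variance. Then*

$$\mathcal T^\perp=\Big\{\Phi_c:\int c(z)\,dz=0\Big\},\qquad \mathcal I=\Big\{\Phi_c:\int c(z)\,dz=1\Big\}. \tag{6}$$

*Moreover, an element $\varphi$ of either set equals $\Phi_c$ for the weight*

$$c(z)=p(z)\,\mathbb E(\varphi u\mid Z=z). \tag{7}$$

The proof is in Appendix S1.3. Formula (7) is an addition to the original statement. It shows that $c(Z)/p(Z)$ is square-integrable, so the weights have the form used by Guo et al.

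### 3.3 On the regularity conditions

Guo et al. state (6) without listing regularity conditions. This subsection checks that our conventions lose none of its scope. It is not needed for Theorem 3.

Their proof obtains (3) by differentiating under integral signs and exchanging the order of integration. To cover any convention that justifies these steps, call a submodel of $\mathcal M$ *admissible* if $\partial_tp_t|_{t=0}=Sp$ for some $S\in L_0^2(P)$, and (3) holds whenever $c$ is integrable and $\Phi_c$ has finite variance.

Their proof also needs its tilted submodels to exist and to have square-integrable scores. The simplest of them leaves the law of $(W,Z,X)$ unchanged and shifts $\mu$ by $t$. On $\{X=x_0\}$ its score is $(Y-\mu)/\operatorname{Var}(Y\mid X,Z,W)$. It is an instance of the following condition:

- **(C2′)** Some submodel $\{\bar P_t\}\subset\mathcal M$ through $P$ changes only $p(y\mid x,z,w)$, has target $\psi+t$, and has a score $u\in L^2_0(P)$ satisfying (4).

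By Lemma 2, (C2) implies (C2′).

**Proposition 4.** *Assume (C1).*

*(i) Under (C2), Theorem 3 holds with $\mathcal T$ and $\mathcal I$ defined by any class of admissible submodels that contains the regular ones.*

*(ii) Under (C2′), it holds for the class of all admissible submodels, with $u$ taken from (C2′).*

The proof is in Appendix S1.4. Some such condition is necessary: positive variance and exponential moments alone do not give (6).

**Remark 5.** Let $W$ and $X$ be fair coins, $Z$ uniform on $(0,1)$ and $\varepsilon$ standard normal, all independent. Let $Y=\sigma(Z)\varepsilon$, with $\sigma$ positive and bounded. This law lies in $\mathcal M$, satisfies (C1), and has $\Phi_c=2c(Z)AY$.

If $\int\sigma^{-2}dz<\infty$, the shift $Y\mapsto Y+t$ verifies (C2′) with $u=Y/\sigma^2(Z)$. Hence (6) holds for the admissible class.

If $\int\sigma^{-2}dz=\infty$, put

$$J_n=\int_{\sigma>1/n}\sigma^{-2}dz,\qquad c_n=\sigma^{-2}\,\mathbb I(\sigma>1/n)/J_n$$

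for large $n$. Then $\int c_n\,dz=1$ and $\mathbb E\Phi_{c_n}^2=2/J_n\to0$. By (3), $\dot\psi=0$ along every admissible submodel, so $0\in\mathcal I$. But $\Phi_c=0$ forces $c=0$, and therefore (6) fails.

Within this family, (C2′) is thus necessary and sufficient.

## 4 Discussion

We obtained both identities in (6) from one decomposition and one test of orthogonality. The submodels are linear and preserve the support of $P$, so binary and continuous outcomes need no separate treatment.

No closure appears in (6), which is useful when $Z$ is continuous. If $\mathcal I$ is nonempty, it is a closed affine subspace of $L^2_0(P)$ and has an element of least variance. Theorem 3 shows that this element comes from an integrable, possibly signed, weighting function. A globally optimal weight therefore exists, although we do not address its estimation.

The proof depends on the linearity of the mean-scale constraint once $f$ and $\psi$ are fixed. We make no claim about the full Verma constraint or about several simultaneous constraints.

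# Appendix

## S1 Proofs

### S1.1 Lemma 1: Pathwise derivative

Let

$$H=\frac{c(Z)\,A\,(Y-\psi)}{\kappa(Z)f(Z\mid W)} .$$

Since $p=fq$, we have $\mathbb E|H|=\int|c(z)|\,\mathbb E_z|Y-\psi|\,dz<\infty$. The expression in braces in the first line of (1) equals $A(Y-\psi)-\pi(\mu-\psi)$. That line is therefore $H-\mathbb E(H\mid Z,W)$, and the second line is $\mathbb E(H\mid W)$. Thus $\Phi_c=\Pi H$.

A conditional expectation can be moved from an integrable factor to a bounded one, so

$$\mathbb E[\Phi_c\,g]=\mathbb E[H\,\Pi g]=\int c(z)\,Lg(z)\,dz .$$

This is (2). Taking $g=1$ gives $\mathbb E\Phi_c=0$, because $\mathbb E_z[Y-\psi]=0$.

Now let $p_t=(1+ts_t)p$ be any densities, in $\mathcal M$ or not, with $s_t$ uniformly bounded and $|t|$ small. The marginals of $(Z,W)$ and of $W$ are multiplied by $1+t\,\mathbb E(s_t\mid Z,W)$ and $1+t\,\mathbb E(s_t\mid W)$, respectively. Hence

$$\rho_t:=\frac{q_t}{q}=(1+ts_t)\,\frac{1+t\,\mathbb E(s_t\mid W)}{1+t\,\mathbb E(s_t\mid Z,W)},
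\qquad
\psi(P_t;z)-\psi=\frac{\mathbb E_z[(Y-\psi)(\rho_t-1)]}{\mathbb E_z[\rho_t]} . \tag{S1}$$

Along a regular submodel, $(\rho_t-1)/t$ converges boundedly to $\Pi S$. Dominated convergence gives $\dot\psi=LS(z)$, and (3) follows from (2). ∎

### S1.2 Lemma 2: Linear submodels

The functions $g_1$, $g_2$ and $u$ are bounded with mean zero. For small $|t|$, all three lines therefore consist of densities satisfying positivity. By (4), $\mathbb E_z[u]=0$ and $\mathbb E_z[(Y-\psi)u]=1$. We apply (S1) to each line.

1. The function $g_1$ depends only on $(Z,W)$, and $\mathbb E(g_1\mid W)=0$. So $\rho_t=1$ and $\psi(P_t;z)=\psi$.

2. We have $\mathbb E(g_2\mid Z,W)=\mathbb E(g\mid W)=\mathbb E(g_2\mid W)$, so $\rho_t=1+tg_2$. Since $\mathbb E_z[(Y-\psi)g_2]=Lg(z)-Lg(z)=0$, again $\psi(P_t;z)=\psi$.

3. We have $\mathbb E(u\mid Z,W)=0$, so $\rho_t=1+tu$ and $\psi(P_t;z)=\psi+t$. ∎

### S1.3 Theorem 3: Orthocomplement and influence functions

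For $a\in\{0,1\}$, consider the functions $\varphi\in L^2_0(P)$ such that

$$\mathbb E[\varphi S]=a\,\dot\psi\quad\text{along every regular submodel}. \tag{S2}$$

They form $\mathcal T^\perp$ when $a=0$ and $\mathcal I$ when $a=1$. By Lemma 1, every $\Phi_c$ with finite variance and $\int c\,dz=a$ is among them.

Conversely, let $\varphi$ satisfy (S2) and define $c$ by (7). It is integrable because $\varphi u$ is. Applying (S2) to the three lines of Lemma 2 gives

$$\mathbb E[\varphi g_1]=0,\qquad \mathbb E[\varphi g_2]=0,\qquad \int c(z)\,dz=\mathbb E[\varphi u]=a .$$

By (5) and (2), every bounded mean-zero $g$ therefore satisfies

$$\mathbb E[\varphi g]=\mathbb E[\varphi\,u\,Lg(Z)]=\int c(z)\,Lg(z)\,dz=\mathbb E[\Phi_c\,g].$$

Both $\varphi$ and $\Phi_c$ have mean zero, so $\mathbb E[(\varphi-\Phi_c)g]=0$ for all bounded $g$. Taking $g=\operatorname{sign}(\varphi-\Phi_c)$ gives $\varphi=\Phi_c$ almost surely. In particular, $\Phi_c$ has finite variance. ∎

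### S1.4 Proposition 4: Unbounded scores

(i) The first half of Appendix S1.3 uses only (3). The second half uses only the three lines, which are regular.

(ii) Keep the first line and replace the third by $\bar p_t$. For the second, put $\lambda=Lg(Z)$. By linearity we may rescale $g$ so that $|\lambda|\le1/2$. Use the mixture

$$p_t=(1+t\,\Pi g)\,p+|\lambda|\,\big(\bar p_{-t\operatorname{sign}\lambda}-p\big).$$

For small $|t|$ we have $p_t\ge p/4$. The last term integrates to zero over $y$, so $p_t$ is a density that satisfies positivity and has the same $f$ as $p$. Consequently

$$\int(y-\psi)\,q_t(y,x_0,w\mid z)\,dy\,dw=\kappa(z)\{t\lambda-t|\lambda|\operatorname{sign}\lambda\}=0 .$$

Thus $P_t\in\mathcal M$ has target $\psi$, and its score is $\Pi g-\lambda u=g_2$.

It remains to check that the two new paths are admissible. If $\Phi_c$ is square-integrable, so is

$$\Phi_c-\mathbb E(\Phi_c\mid X,Z,W)=\frac{c(Z)\,A\,(Y-\mu)}{\kappa(Z)f(Z\mid W)} .$$

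By (4) and Fubini's theorem, $\mathbb E[\Phi_c\,k(Z)u]=\int ck\,dz$ for every bounded $k$. Taking $k=1$ gives (3) for $\bar p_t$. Taking $k=Lg$, and using (2) with $\Pi\Pi g=\Pi g$, gives $\mathbb E[\Phi_c\,g_2]=0$, which is (3) for $p_t$.

Appendix S1.3 now applies unchanged, since $\varphi u$ is integrable by the Cauchy–Schwarz inequality. ∎
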